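\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{df}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sph}{\mathcal S_{d-1}}
\newcommand{\Sob}{\mathfrak S}
\newcommand{\En}{\mathcal E}
\newcommand{\err}{\widehat\varepsilon_n}
\newcommand{\bayes}{\varepsilon^\star}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A Sobolev law of robustness for fully-trained two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dohmatob} showed that a linearized two-layer network can fit noisy labels only if its Sobolev-seminorm, the root mean square of its input gradient, is large. The case of a trained hidden layer was left open. We treat this case for the ReLU and all other positively homogeneous activations, in the same model: inputs uniform on the sphere, and no hidden biases. With $n$ samples, dimension $d$ and $k$ neurons, we prove the following. (i) Every network that memorizes the data, whatever its weights, has Sobolev-seminorm $\Omega(\sqrt{n/k}\,(\log 2k)^{-1/4})$. For trained networks, the rate $\sqrt{n/k}$ was previously known only for the Lipschitz constant, which can be arbitrarily larger. (ii) The logarithm cannot be removed and its exponent is optimal: when $n/d$ stays below $1$, exact interpolators attain the bound up to $(\log\log k)^{1/4}$. When $n\gtrsim d$, the rate $\sqrt{n/k}$ is attained on random labels at all polynomial widths $k\gtrsim n/d$. (iii) If the neurons move by at most $\rho$ from an arbitrary initialization, the lower-bound improves to $\widetilde\Omega(\sqrt{n/(1+k/d+k\rho)})$, which connects the random features law to the fully-trained one. (iv) The law in (i) is false with hidden biases, and for smooth activations such as tanh.
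\end{abstract}

\section{Introduction}
Let $\mathcal D_n=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be an iid sample with inputs on the unit sphere $\sph\subset\R^d$ and noisy real labels. We study the class $\mathcal F_{d,k}(\sigma)$ of two-layer networks
\begin{equation}\label{eq:net}
f_{W,v}(x)=\sum_{j=1}^k v_j\,\sigma(w_j^\top x),\qquad W=(w_1,\dots,w_k)\in\R^{k\times d},\quad v\in\R^k .
\end{equation}
A \emph{law of robustness} says that such a network cannot fit the sample below the noise level unless it is sensitive to its input. Two kinds of law are known. The first bounds the \emph{largest} gradient of the network and allows both layers to be trained. The second bounds the \emph{average} squared gradient, which is a stronger conclusion, but it requires the features to be chosen before the data are seen. We prove a law for the average gradient that holds for all weights, and we determine how sharp it is.

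\paragraph{Notation.} The letters $c,C$ denote positive absolute constants that may change between occurrences; subscripts indicate dependence on a parameter. The symbol $\widetilde\Omega$ hides logarithmic factors. The uniform distribution on $\sph$ is $\tau_d$, and $d\ge2$ throughout. The matrix $X\in\R^{n\times d}$ has rows $x_i$, and $f(X):=(f(x_i))_{i\le n}$. We use the cap bound $\tau_d\{x:w^\top x\ge u\}\le e^{-du^2/2}$, valid for $w\in\sph$ and $u\ge0$ \citep[Lemma 2.2]{ball}.

\subsection{Problem setup}
\begin{cond}[Generic dataset]\label{cond:data}
The inputs have law $\tau_d$. The regression function $f_\star(x):=\E[y\mid x]$ satisfies $|f_\star|\le1$, and the noise $z:=y-f_\star(x)$ satisfies $\E[e^{\lambda z}\mid x]\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\end{cond}
This covers all labels in $[-1,1]$. It also covers the noisy linear model $y=w_\star^\top x+z$ with $\|w_\star\|\le1$ and independent noise $z\sim\mathcal N(0,\zeta^2)$, $\zeta\le1$. The Bayes-optimal error is $\bayes:=\E z^2\le 1$, and the training error is $\err(f):=\|f(X)-y\|^2/n$. The next definition follows \citet{dohmatob}.

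\begin{df}[Memorization and Sobolev-seminorm]
A function $f$ \emph{$\varepsilon$-memorizes} $\mathcal D_n$ if $\err(f)\le\varepsilon$, and \emph{memorizes} $\mathcal D_n$ if $\err(f)\le\bayes/2$. Its Sobolev-seminorm is
\[
\Sob(f):=\big(\E_{x\sim\tau_d}\|(I_d-xx^\top)\nabla f(x)\|^2\big)^{1/2}.
\]
\end{df}
One always has $\Sob(f)\le\Lip(f)$, where $\Lip(f)$ is the Lipschitz constant on $\sph$.

\paragraph{Activation functions.} Except in Section \ref{sec:limits}, our activation $\sigma$ is nonlinear and positively homogeneous of order one. Equivalently, $\sigma(u)=\sigma_1u+\sigma_2|u|$ with $\sigma_2\ne0$. Examples are the ReLU, the leaky ReLU and the absolute value. We prove the lower-bounds for the larger class $\mathcal G_{d,k}\supseteq\mathcal F_{d,k}(\sigma)$ of functions
\begin{equation}\label{eq:G}
f(x)=v_0+a^\top x+\sum_{j=1}^kv_j|w_j^\top x|,\qquad v_0,v_j\in\R,\quad a\in\R^d,\quad w_j\in\sph ,
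\end{equation}
which allows an output bias and a skip connection. The upper-bounds are proved in $\mathcal F_{d,k}(\sigma)$ itself, using
\begin{equation}\label{eq:abs}
|u|=(\sigma(u)+\sigma(-u))/(2\sigma_2).
\end{equation}

\subsection{Prior works}
\paragraph{Laws for the Sobolev-seminorm.} \citet{dohmatob} obtained tradeoffs of the form
\begin{equation}\label{eq:old}
\Sob(f)\ge(\bayes-\err(f))\,\widetilde\Omega(\sqrt{n'})
\end{equation}
for linearized networks. Here $n'=n$ for infinite-width kernels with $n/d\le\gamma<1$ and for random features (RF) with $k\asymp d$, while $n'=n/k$ for the finite-width neural tangent kernel (NTK) with $k\asymp d$. That paper also has a bound for prescribed hidden weights. Its proof requires $W$ to be independent of the data, and the bound deteriorates with a condition number of $W$. Fully-trained networks are listed there as an open direction.

Subsequent work on average gradients concerns particular estimators. \citet{bombari} analyze the min-norm RF and NTK interpolators, and \citet{db} study a quadratic teacher with infinite data.

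\paragraph{Laws for the Lipschitz constant.} \citet{bln} conjectured that every two-layer network fitting generic data has $\Lip(f)\gtrsim\sqrt{n/k}$. \citet{bs} proved this up to logarithms for polynomially bounded weights, as part of a law for general parametric classes; see \citet{peter} for log-concave inputs. The result closest to ours is that of \citet{shmalo}. For piecewise-linear activations, $d\ge3$, and arbitrary weights and biases, it gives
\begin{equation}\label{eq:shmalo}
\Lip(f)\gtrsim\Delta\sqrt{\frac{n}{k\log(Cknd/\Delta)}}\qquad\text{whenever }\err(f)\le\bayes-\Delta ,
\end{equation}
and $n$ can be removed from the logarithm for large samples. None of these results bounds $\Sob(f)$ from below.

\subsection{Why the Sobolev-seminorm needs a different argument}
The proof of \eqref{eq:shmalo} uses two facts. Lipschitz functions have sub-Gaussian tails on the sphere, and $\Lip(f)$ bounds the size of each kink of $f$. Both are lost for $\Sob(f)$. The Poincar\'e inequality controls only a variance, which is too weak for a union bound over networks. Moreover, two neurons at a small angle $\vartheta$, with output weights $\pm\vartheta^{-1/2}$, have $\Sob(f)=O(1)$ but $\Lip(f)\asymp\vartheta^{-1/2}$. Neurons can cancel in this way at every scale. We therefore avoid covering the class of networks. We prove a deterministic inequality in weight space (Proposition \ref{prop:key}) that accounts for all cancellations at once.

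\subsection{Summary of main contributions}
\begin{itemize}
\item[--] \emph{Fully-trained networks.} With high probability, for all widths and all weights, every $f$ with $\err(f)\le\bayes-\Delta$ satisfies
\begin{equation}\label{eq:law}
\Sob(f)\ge c\,\Delta\,\frac{\sqrt{n/k}}{(\log 2k)^{1/4}}
\end{equation}
(Theorem \ref{thm:main}). This extends \eqref{eq:old} from linearized models to the networks themselves, with no scaling assumption on $n,d,k$ and no condition number. For ReLU networks without hidden biases it also improves \eqref{eq:shmalo}: the quantity bounded is smaller, and so is the logarithmic loss.
\item[--] \emph{Tightness, including the logarithm.} For $n/d\le\gamma<1$, the bound \eqref{eq:law} is attained up to $(\log\log k)^{1/4}$ (Theorem \ref{thm:upper} and Corollary \ref{cor:sharp}). In particular, the logarithm-free conjecture of \citet{bln} becomes false if $\Lip$ is replaced by $\Sob$. For $n\gtrsim d$, the rate $\sqrt{n/k}$ is attained even when $k\gg n$ (Theorem \ref{thm:upper2}).
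\item[--] \emph{Partially-trained networks.} If the neurons stay within distance $\rho$ of any data-independent initialization, then \eqref{eq:old} holds with $n'=n/(1+k/d+k\rho)$ (Theorem \ref{thm:partial}). For our activations, the RF law of \citet{dohmatob} is the case $\rho=0$, $k\asymp d$.
\item[--] \emph{Limits of the law.} The bound \eqref{eq:law} fails with hidden biases, and it fails for tanh and erf (Proposition \ref{prop:fail}).
\end{itemize}

\section{Preliminaries}
\subsection{Warmup: memorization seen from weight space}
Center the noise by setting $\widetilde z_i:=z_i-\frac1n\sum_lz_l$, and let
\[
g_n(w):=\sum_{i=1}^n\widetilde z_i\,|w^\top x_i|,\qquad w\in\R^d,
\]
be its correlation with a single neuron. This function is even, and $\int g_n\,d\tau_d=0$ because $\sum_i\widetilde z_i=0$. For $f$ as in \eqref{eq:G},
\begin{equation}\label{eq:corr}
\widetilde z^\top f(X)=a^\top X^\top\widetilde z+\sum_{j=1}^kv_j\,g_n(w_j).
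\end{equation}
The next lemma, proved in Appendix \ref{app:noise}, contains all the probability needed for the lower-bounds. Its first part is the usual reduction from overfitting to correlation with the noise, as in \citet{bs}.

\begin{lm}\label{lm:noise}
Assume Condition \ref{cond:data}. Fix $1\le t\le n$ and a nonempty finite set $U\subset\R^d$. With probability at least $1-Ce^{-t}$ the following hold.
\begin{enumerate}
\item[(a)] Every function $f$ satisfies $\bayes-\err(f)\le\frac2n\widetilde z^\top f(X)+C\sqrt{t/n}$.
\item[(b)] With $L:=C\sqrt{n(1+t/d)}$, we have $\|X^\top\widetilde z\|\le L$, and $g_n$ is $L$-Lipschitz on $\R^d$.
\item[(c)] With $L_0:=C\sqrt{n(t+\log|U|)/d}$, the restriction of $g_n$ to $U$ is $L_0$-Lipschitz.
\end{enumerate}
\end{lm}

For $t\le d$, the sum in \eqref{eq:corr} is thus $O(\sqrt{nk}\,\|v\|)$. If we had $\|v\|\lesssim\Sob(f)$, as for orthogonal neurons, the rate $\sqrt{n/k}$ would follow. For general neurons no such bound on $v$ holds. However, neurons that cancel in $\Sob(f)$ also cancel when tested against a Lipschitz function of the weights, as we now state.

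\subsection{Kernelization in weight space}
\begin{prop}[Comparison inequality]\label{prop:key}
Let $w_1,\dots,w_k\in\sph$ and $v\in\R^k$ be arbitrary. Put
\[
h(x):=\sum_{j=1}^kv_j|w_j^\top x|,\qquad \mu:=\frac12\sum_{j=1}^kv_j(\delta_{w_j}+\delta_{-w_j}),
\]
and let $g:\sph\to\R$ be $L$-Lipschitz.
\begin{enumerate}
\item[(a)] If $\int g\,d\tau_d=0$, then $\big|\int g\,d\mu\big|\le CL\sqrt k\,(\log2k)^{1/4}\,\Sob(h)$.
\item[(b)] If $d\ge8\log(16k)$, $\rho\in[0,2]$ and $|g(\pm w_j)|\le\rho L$ for all $j$, then $\big|\int g\,d\mu\big|\le CL\sqrt{\rho k}\,(\log2k)^{1/4}\,\Sob(h)$.
\end{enumerate}
\end{prop}

The proof, in Appendix \ref{app:key}, has three steps.
\begin{enumerate}
\item The quantity $\Sob(h)^2$ dominates an integral, over all bandwidths, of squared Gaussian kernel norms of the centered measure $\mu-\mu(\sph)\tau_d$.
\item Each such kernel norm is the Hilbert--Schmidt norm of an operator to which $\mu$ contributes rank at most $2k$. Passing to the trace norm costs a factor $O(\sqrt k)$ and controls all smoothed bounded test functions. This use of the rank is the idea behind the Schur product inequality of \citet{vybiral} and the bound of \citet{coles} for low-rank quantum states.
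\item On $2k$ points, a Lipschitz function is a geometrically convergent sum of smoothed bounded functions, with $\log 2k$ in the role of the dimension. This step is in the spirit of the extension theorem of \citet{jl}.
\end{enumerate}
For other comparisons between transport distances and kernel norms, see \citet{vayer}.

\section{Law of robustness for fully-trained networks}
\begin{thm}[Law of robustness with arbitrary weights]\label{thm:main}
Assume Condition \ref{cond:data} and let $1\le t\le n$. With probability at least $1-Ce^{-t}$, for every $k\ge1$ and every $f\in\mathcal G_{d,k}$,
\begin{equation}\label{eq:main}
\bayes-\err(f)\le C\,\Sob(f)\,(\log2k)^{1/4}\sqrt{\frac kn\Big(1+\frac td\Big)}+C\sqrt{\frac tn}.
\end{equation}
In particular, let $0\le\varepsilon<\bayes$ and $\Delta:=\bayes-\varepsilon$. With probability at least $1-Ce^{-c\min(d,\,n\Delta^2)}$, for every $k$, every $f\in\mathcal G_{d,k}$ that $\varepsilon$-memorizes $\mathcal D_n$ satisfies \eqref{eq:law}.
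\end{thm}
\begin{proof}
Write $f=v_0+a^\top x+h$. The cross term $a^\top(I_d-xx^\top)\nabla h(x)$ is odd in $x$, so
\begin{equation}\label{eq:split}
\Sob(f)^2=(1-1/d)\|a\|^2+\Sob(h)^2 .
\end{equation}
Since $g_n$ is even, the sum in \eqref{eq:corr} equals $\int g_n\,d\mu$. On the event of Lemma \ref{lm:noise}, Proposition \ref{prop:key}(a) gives
\[
\widetilde z^\top f(X)\le L\|a\|+CL\sqrt k(\log2k)^{1/4}\Sob(h)\le CL\sqrt k(\log2k)^{1/4}\Sob(f).
\]
Now \eqref{eq:main} follows from Lemma \ref{lm:noise}(a). For the last claim take $t=\min(d,n\Delta^2/(4C^2))$. If this is less than $1$, the probability bound is vacuous.
\end{proof}

The event in Theorem \ref{thm:main} depends only on the data. The theorem therefore applies to the output of any training procedure, including adversarial training.

\subsection{Matching upper-bound for $n<d$: the logarithm is necessary}
The following result is deterministic. It is proved in Appendix \ref{app:upper}.

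\begin{thm}[Interpolation below the rate $\sqrt{n/k}$]\label{thm:upper}
Let $k\ge C$ and $d\ge n+C\log^2k$, and suppose that $XX^\top$ is invertible. For every $y\in\R^n$ there is $f\in\mathcal F_{d,k}(\sigma)$ with $f(X)=y$ and
\[
\Sob(f)^2\le C\,\frac{\|y\|^2+\|y\|_\infty^2\log^2k}{k\,\lambda_{\min}(XX^\top)}\sqrt{\frac{\log\log k}{\log k}} .
\]
\end{thm}

\begin{cor}[Tightness of Theorem \ref{thm:main}]\label{cor:sharp}
Fix $\gamma\in(0,1)$ and $\varepsilon_0>0$. Assume Condition \ref{cond:data} with $\bayes\ge\varepsilon_0$, and let $n\to\infty$ with $n/d\le\gamma$. With probability tending to $1$, for all $C\le k\le\exp(n^{1/3})$,
\[
c\,\varepsilon_0\sqrt{\frac nk}\Big(\frac1{\log k}\Big)^{1/4}\le
\inf_{\substack{f\in\mathcal F_{d,k}(\sigma)\\ f\text{ memorizes }\mathcal D_n}}\Sob(f)
\le C_\gamma\sqrt{\frac nk}\Big(\frac{\log\log k}{\log k}\Big)^{1/4}.
\]
The same bounds hold for the infimum over exact interpolators.
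\end{cor}
\begin{proof}
The lower-bound is Theorem \ref{thm:main}. The labels are sub-Gaussian, so $\|y\|^2\le Cn$ and $\|y\|_\infty^2\le C\log n$ with probability tending to $1$. Realize $X$ by normalizing the rows of a standard Gaussian matrix. With probability tending to $1$, those rows have norm at most $2\sqrt d$, and the least singular value is at least $(1-\sqrt\gamma)\sqrt d/2$ \citep[Corollary 5.35]{rmt}. Hence $\lambda_{\min}(XX^\top)\ge(1-\sqrt\gamma)^2/16$. Since $\log^2k\le n^{2/3}$ and $d-n\ge(1/\gamma-1)n$, Theorem \ref{thm:upper} applies and gives the upper-bound.
\end{proof}

In this regime, the width needed to memorize with $\Sob(f)=O(1)$ lies, up to constants, between $n/\sqrt{\log n}$ and $n\sqrt{\log\log n/\log n}$. In particular it is $o(n)$.

\subsection{Upper-bound for $n\gtrsim d$}
\begin{thm}[Memorization of large samples]\label{thm:upper2}
Let $A\ge1$, $d\ge C_A$, $n\ge d/A$ and $2\le k\le d^A$. Let the $x_i$ be iid from $\tau_d$, and let $y\in[-1,1]^n$ be independent of $X$. With probability at least $1-C/d$ there is $f\in\mathcal F_{d,k}(\sigma)$ with
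\[
\err(f)\le C_A\frac n{kd}\qquad\text{and}\qquad\Sob(f)\le C_A\sqrt{\frac nk}.
\]
\end{thm}
The proof is in Appendix \ref{app:upper2}. For random sign labels, this network memorizes as soon as $k\ge2C_An/d$, and Theorem \ref{thm:main} is then tight up to its logarithm. The range includes $k\gg n$. There $\Sob(f)\to0$, although the Lipschitz constant of a memorizer stays bounded away from zero.

\section{Law of robustness for partially-trained networks}
The next theorem shows how far the neurons must move before the RF law can be beaten.

\begin{thm}[From random features to full training]\label{thm:partial}
Assume Condition \ref{cond:data} and let $1\le t\le n$. Let $w_1^0,\dots,w_k^0\in\sph$ be independent of $\mathcal D_n$ and otherwise arbitrary. With probability at least $1-Ce^{-t}$, every $f$ of the form \eqref{eq:G} satisfies
\[
\bayes-\err(f)\le C\,\Sob(f)\sqrt{\frac\kappa n}+C\sqrt{\frac tn},\qquad
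\kappa:=1+k\sqrt{\log2k}\,\Big(\rho+\frac{t+\log2k}d\Big),
\]
where $\rho:=\max_j\|w_j-w_j^0\|$.
\end{thm}
\begin{proof}
If $d<8\log(16k)$, then $\log(2k)/d\ge1/32$ and the claim follows from Theorem \ref{thm:main}. Otherwise apply Lemma \ref{lm:noise} with $U=\{0,\pm w_1^0,\dots,\pm w_k^0\}$. Let $g^0$ be an $L_0$-Lipschitz extension of $g_n|_U$ to $\R^d$. Since $g^0(0)=0$, we have $|g^0|\le L_0$ on $\sph$. The difference $g_n-g^0$ is $(L+L_0)$-Lipschitz and vanishes on $U$, so its absolute value at each $\pm w_j$ is at most $(L+L_0)\rho$. Applying Proposition \ref{prop:key}(b) to both functions gives
\[
\Big|\int g_n\,d\mu\Big|\le C\big(L_0+(L+L_0)\sqrt\rho\big)\sqrt k(\log2k)^{1/4}\Sob(h)\le C\sqrt{n\kappa}\,\Sob(h),
\]
where we used $\rho\le2$. Also $L\le C\sqrt{n\kappa}$. We conclude by \eqref{eq:corr}, \eqref{eq:split} and Lemma \ref{lm:noise}(a).
\end{proof}

Take $t=\log n$ and a fixed noise level. For large $n$, every memorizer then has $\Sob(f)\ge\widetilde\Omega(\sqrt{n/(1+k/d+k\rho)})$. For frozen weights and $k\ge d$, this is $\widetilde\Omega(\sqrt{nd/k})$, however ill-conditioned the weights are. For $k\asymp d$, the RF bound $\widetilde\Omega(\sqrt n)$ survives all data-dependent displacements of size $O(1/d)$.

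\section{No such law for hidden biases or smooth activations}\label{sec:limits}
At width $k\asymp n$, Theorem \ref{thm:main} forces $\Sob(f)\gtrsim(\log n)^{-1/4}$. Two constructions of \citet{bln}, adapted in Appendix \ref{app:fail}, show that this conclusion depends on homogeneity.

\begin{prop}\label{prop:fail}
Fix $A\ge1$, let $d\to\infty$ with $n\le d^A$, and let the $x_i$ be iid from $\tau_d$. With probability tending to $1$, the following hold for all $y\in[-1,1]^n$.
\begin{enumerate}
\item[(a)] Some ReLU network with $n$ neurons and hidden biases interpolates the data and has $\Sob(f)\le2ne^{-d/16}$.
\item[(b)] Fix $\sigma$ that is smooth near $0$ and has infinitely many nonzero derivatives at $0$, such as tanh or erf. For some $k\le C_{A,\sigma}n$, there is $f\in\mathcal F_{d,k}(\sigma)$ with $\err(f)\le1/d$ and $\Sob(f)\le1/d$.
\end{enumerate}
\end{prop}

\section{Conclusion}
For two-layer networks with a homogeneous activation and no hidden biases, the $\sqrt{n/k}$ law holds for the average gradient and for arbitrary weights. It carries a correction $(\log 2k)^{-1/4}$ whose exponent cannot be improved. When $n\asymp d\asymp k$, training the hidden layer can therefore reduce the seminorm of a memorizer by a factor of about $\sqrt k$ from the RF rate $\sqrt n$, and by no more.

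\paragraph{Limitations and future directions.}
\begin{itemize}
\item[(1)] \emph{Remaining gaps.} Our bounds differ by $(\log\log k)^{1/4}$ when $n/d\le\gamma<1$, and by $(\log 2k)^{1/4}$ for larger samples. In the latter case our network fits the labels only approximately.
\item[(2)] \emph{Other input distributions.} The comparison inequality relies on the rotation invariance of the measure defining $\Sob$. We do not know whether it extends to isotropic log-concave measures.
\item[(3)] \emph{Algorithms.} The upper-bounds are existence results. We do not show that gradient descent attains them.
\end{itemize}

\appendix

\section{Proof of Proposition \ref{prop:key} (comparison inequality)}\label{app:key}
Throughout this appendix, $\bar v:=\sum_jv_j$ and $\nu:=\mu-\bar v\tau_d$. The signed measure $\nu$ is even and has total mass zero.

\subsection{An analytic formula for the gradient energy}
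For a finite signed measure $\omega$ on $\sph$, define
\[
h_\omega(x):=\int|w^\top x|\,d\omega(w),\qquad
M_r(\omega):=\Big\|\int w^{\otimes r}d\omega(w)\Big\|^2=\iint(w^\top w')^r\,d\omega\,d\omega\ \ge0 .
\]
Let $\En(f):=\E_{x\sim\tau_d}\|\nabla f(x)\|^2$, so that $\Sob(f)^2\le\En(f)$. For almost every $x$ we have $|\omega|(x^\perp)=0$, and then $\nabla h_\omega(x)=\int\sign(w^\top x)\,w\,d\omega(w)$. The classical identity $\E_x[\sign(w^\top x)\sign(w'^\top x)]=\frac2\pi\arcsin(w^\top w')$ gives
\begin{equation}\label{eq:energy}
\En(h_\omega)=\sum_{r\ge0}\alpha_rM_r(\omega),\qquad\text{where}\quad\frac2\pi u\arcsin u=\sum_{r\ge0}\alpha_ru^r .
\end{equation}
Here $\alpha_{2p+2}=\frac2\pi\binom{2p}p4^{-p}/(2p+1)$ for $p\ge0$, and the other coefficients vanish. Thus $\alpha_r\asymp r^{-3/2}$ for even $r\ge2$, and $\sum_r\alpha_r=1$.

On the sphere, $h_\nu=h-\E_{\tau_d}h$. Euler's identity $x^\top\nabla h_\nu(x)=h_\nu(x)$ and the Poincar\'e inequality $(d-1)\operatorname{var}_{\tau_d}(h)\le\Sob(h)^2$ yield
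\begin{equation}\label{eq:poincare}
\En(h_\nu)=\Sob(h)^2+\operatorname{var}_{\tau_d}(h)\le2\Sob(h)^2 .
\end{equation}

\subsection{Gaussian kernels and low-rank operators}
For $s>0$, let $\phi^s_w\in L^2(\R^d)$ be the square root of the density of $\mathcal N(w,s^2I_d)$. These are unit vectors, and $\langle\phi^s_w,\phi^s_{w'}\rangle=e^{-\|w-w'\|^2/(8s^2)}$. Define the self-adjoint trace-class operator
\[
T^s_\omega:=\int\phi_w^s\otimes\phi_w^s\,d\omega(w).
\]
Write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. Then
\begin{equation}\label{eq:HS}
\tr T_\omega^s=\omega(\sph),\qquad\|T^s_\omega\|_{\rm HS}^2=\iint e^{-\|w-w'\|^2/(4s^2)}\,d\omega\,d\omega .
\end{equation}
For bounded measurable $H:\R^d\to\R$, let $P_sH(w):=\E H(w+s\xi)$ with $\xi\sim\mathcal N(0,I_d)$. Multiplication by $H$ is an operator of norm at most $\|H\|_\infty$, and $P_sH(w)=\langle\phi_w^s,H\phi_w^s\rangle$. Hence
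\begin{equation}\label{eq:dual}
\Big|\int P_sH\,d\omega\Big|=|\tr(HT_\omega^s)|\le\|H\|_\infty\|T_\omega^s\|_1 .
\end{equation}

\begin{lm}\label{lm:scales}
$\int_0^\infty\|T_\nu^s\|_{\rm HS}^2\,ds\le C\Sob(h)^2$.
\end{lm}
\begin{proof}
Put $\lambda=1/(2s^2)$. On the sphere, the kernel in \eqref{eq:HS} equals $e^{-\lambda}e^{\lambda w^\top w'}$. So $\|T_\nu^s\|_{\rm HS}^2=\sum_re^{-\lambda}\lambda^rM_r(\nu)/r!$, and $M_r(\nu)=0$ unless $r\ge2$ is even. Since $|ds|=(2\lambda)^{-3/2}d\lambda$, the integral equals
\[
2^{-3/2}\sum_{r\ge2\text{ even}}\frac{\Gamma(r-1/2)}{r!}M_r(\nu)\le C\sum_r\alpha_rM_r(\nu).
\]
Conclude with \eqref{eq:energy} and \eqref{eq:poincare}.
\end{proof}

\begin{lm}\label{lm:rank}
(i) For all $s>0$, $\|T_\nu^s\|_1\le2\sqrt{2k}\,\|T_\nu^s\|_{\rm HS}$.

(ii) If $d\ge8\log(16k)$ and $s\le1/(4\sqrt{\log2k})$, then also $\|T_\mu^s\|_1\le2\sqrt{2k}\,\|T_\nu^s\|_{\rm HS}$.
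\end{lm}
\begin{proof}
(i) Changing the sign of $v$ if necessary, assume $\bar v\ge0$. Then $T_\nu^s\preceq T_\mu^s$, and $T_\mu^s$ has rank at most $2k$. So $T_\nu^s$ has at most $2k$ positive eigenvalues. Its trace is zero, so its trace norm is twice their sum. Apply Cauchy--Schwarz.

(ii) Split the integral in \eqref{eq:HS} according to whether $\|w-w'\|\ge1$ or $w^\top w'>1/2$. This gives
\[
\|T_{\tau_d}^s\|_{\rm HS}^2\le e^{-1/(4s^2)}+e^{-d/8}\le(2k)^{-4}+\frac1{16k}\le\frac1{8k}.
\]
Therefore
\[
\|T_\mu^s\|_1\le\sqrt{2k}\,\|T_\mu^s\|_{\rm HS}\le\sqrt{2k}\,\|T_\nu^s\|_{\rm HS}+|\bar v|/2 .
\]
Finally, $|\bar v|=|\tr T_\mu^s|\le\|T_\mu^s\|_1$.
\end{proof}

\subsection{Summing over scales}
\begin{lm}\label{lm:sum}
Let $R,D>0$ and $s_\star:=R/D$. Let $G:\R^d\to\R$ be continuous, with $\|G\|_\infty\le R$ and $\|G-P_sG\|_\infty\le Ds$ for all $s>0$. Suppose that $\|T^s_\omega\|_1\le2\sqrt{2k}\,\|T_\nu^s\|_{\rm HS}$ for all $s\le s_\star$. Then
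\[
\Big|\int G\,d\omega\Big|\le C\sqrt{kRD}\;\Sob(h).
\]
\end{lm}
\begin{proof}
By Lemma \ref{lm:scales}, for each $i\ge0$ there is $s_i\in[4^{-i}s_\star/2,\,4^{-i}s_\star]$ with $\|T_\nu^{s_i}\|_{\rm HS}\le C2^i\Sob(h)/\sqrt{s_\star}$. Put $r_i:=(s_i^2-s_{i+1}^2)^{1/2}\le4^{-i}s_\star$. We have $P_{s_i}=P_{s_{i+1}}P_{r_i}$, and $P_{s_i}G\to G$ uniformly. Hence
\[
G=P_{s_0}G+\sum_{i\ge0}P_{s_{i+1}}(G-P_{r_i}G),
\]
with uniform convergence. Applying \eqref{eq:dual} to each term gives
\[
\Big|\int G\,d\omega\Big|\le\frac{C\sqrt k\,\Sob(h)}{\sqrt{s_\star}}\Big(R+\sum_{i\ge0}D4^{-i}s_\star2^{i+1}\Big)=5C\sqrt{kRD}\,\Sob(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We start with (b), and may assume $\rho L>0$. Let $Q:=\{\pm w_1,\dots,\pm w_k\}$ and define the seminorm
\[
N(u):=\max_{p,q\in Q,\ p\ne q}\frac{u^\top(p-q)}{\|p-q\|},\qquad u\in\R^d .
\]
Then $N(p-q)=\|p-q\|$ for $p,q\in Q$. Moreover, $N(\xi)$ is a maximum of at most $4k^2$ standard Gaussians, so $\E N(\xi)\le2\sqrt{\log2k}$.

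Let $G(u)$ be $\min_{p\in Q}\{g(p)+LN(u-p)\}$ clipped to $[-\rho L,\rho L]$. Then $G=g$ on $Q$, and $|G(u)-G(u')|\le LN(u-u')$ for all $u,u'$. Consequently $\|G-P_sG\|_\infty\le2Ls\sqrt{\log2k}$. Take $R=\rho L$ and $D=8L\sqrt{\log2k}$, so that $s_\star\le1/(4\sqrt{\log2k})$. By Lemma \ref{lm:rank}(ii), Lemma \ref{lm:sum} applies with $\omega=\mu$. This proves (b).

For (a), the zero mean implies $|g|\le2L$. If $d\ge8\log(16k)$, use (b) with $\rho=2$. Otherwise $d\le32\log2k$. Let $G$ be an $L$-Lipschitz extension of $g$ from $\sph$ to $\R^d$, clipped to $[-2L,2L]$. Then $\int g\,d\mu=\int G\,d\nu$ and $\|G-P_sG\|_\infty\le Ls\sqrt d$. By Lemma \ref{lm:rank}(i), Lemma \ref{lm:sum} applies with $\omega=\nu$, $R=2L$ and $D=L\sqrt d$. This proves (a).
\end{proof}

\section{Proof of Lemma \ref{lm:noise}}\label{app:noise}
Since $\widetilde z$ is an orthogonal projection of $z$, Condition \ref{cond:data} implies
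\begin{equation}\label{eq:subg}
\E[e^{u^\top\widetilde z}\mid X]\le e^{\|u\|^2/2}\qquad\text{for all }u\in\R^n .
\end{equation}

\paragraph{Part (a).} We have $\widetilde z^\top z=\|\widetilde z\|^2$ and $\widetilde z^\top(y-f(X))\le\frac12\|\widetilde z\|^2+\frac n2\err(f)$. Therefore
\[
\widetilde z^\top f(X)\ge\tfrac12\|\widetilde z\|^2-\tfrac n2\err(f)+\widetilde z^\top f_\star(X).
\]
By Bernstein's inequality and sub-Gaussian tail bounds, with probability at least $1-Ce^{-t}$,
\[
\big|\|z\|^2-n\bayes\big|\le C\sqrt{nt},\qquad\|z\|^2-\|\widetilde z\|^2=\frac1n\Big(\sum_iz_i\Big)^2\le2t,\qquad|\widetilde z^\top f_\star(X)|\le\sqrt{2nt}.
\]
As $t\le n$, this proves (a). It also gives $\|\widetilde z\|^2\le Cn$.

\paragraph{Part (b).} Let $\Lambda:=\sup_{w\in\R^d}\|\sum_i\widetilde z_i1\{w^\top x_i\ge0\}x_i\|$. Taking $w=0$ shows $\|X^\top\widetilde z\|\le\Lambda$. The function $g_n$ is continuous and piecewise linear, with gradient $2\sum_i\widetilde z_i1\{w^\top x_i\ge0\}x_i-X^\top\widetilde z$ almost everywhere. So it is $3\Lambda$-Lipschitz.

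Condition on $X$ and put $r:=\min(n,d)$. Then $\Lambda=\sup_{u\in\mathcal T}u^\top\widetilde z$, where
\[
\mathcal T:=\big\{(1\{w^\top x_i\ge0\}\,q_i)_{i\le n}:\ w\in\R^d,\ q\in E\big\},\qquad E:=\{Xe:\|e\|\le1\}.
\]
For $\epsilon\in(0,1)$, the ellipsoid $E$ has an $\epsilon\|X\|_{op}$-net of size at most $(3/\epsilon)^r$. The halfspace indicators, viewed as functions of $i$, have VC dimension at most $r$. They therefore have an $\epsilon$-net of size at most $(2/\epsilon)^{Cr}$ in $L^2$ of any probability measure \citep[Theorem 8.3.18]{hdp}. Apply this with weights proportional to $q_i^2$, for each nonzero $q$ in the first net. We obtain a $2\epsilon\|X\|_{op}$-net of $\mathcal T$ of size at most $(3/\epsilon)^{Cr}$.

Thus the entropy integral of $\mathcal T$ is at most $C\sqrt r\|X\|_{op}$. Also $0\in\mathcal T$, and $\mathcal T$ has diameter at most $2\|X\|_{op}$. Dudley's inequality bounds the supremum of a sub-Gaussian process by $C(\text{entropy integral}+\sqrt t\cdot\text{diameter})$ with probability at least $1-2e^{-t}$ \citep[Theorem 8.1.6]{hdp}. By \eqref{eq:subg} it applies here, and gives $\Lambda^2\le C\|X\|_{op}^2(r+t)$.

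The rows of $\sqrt dX$ are independent, isotropic and sub-Gaussian. Hence $\sqrt d\|X\|_{op}\le C(\sqrt n+\sqrt d+\sqrt t)$ with probability at least $1-2e^{-t}$ \citep[Theorem 4.6.1]{hdp}. Since $t\le n$, we conclude that
\[
\Lambda^2\le C(1+n/d)(r+t)\le Cn(1+t/d).
\]

\paragraph{Part (c).} Put $s:=t+2\log|U|$. Fix distinct $u,u'\in U$ and let $e:=(u-u')/\|u-u'\|$. The vector with entries $(|u^\top x_i|-|u'^\top x_i|)/\|u-u'\|$ has norm at most $\|Xe\|$. By \eqref{eq:subg}, Cauchy--Schwarz and Bernstein's inequality, with probability at least $1-4e^{-s}$,
\[
\frac{|g_n(u)-g_n(u')|^2}{\|u-u'\|^2}\le\|Xe\|^2\min(2s,\|\widetilde z\|^2)\qquad\text{and}\qquad\|Xe\|^2\le C\,\frac{n+s}d .
\]
Use $\|\widetilde z\|^2\le Cn$ and $(n+s)\min(s,n)\le2ns$, and take a union bound over the pairs. \qed

\section{Proof of Theorem \ref{thm:upper} (tightness for $n<d$)}\label{app:upper}
We first build an infinitely wide network in dimension $m\asymp\log^2k$ that is positive on the coordinate vectors and has negligible energy. We then reduce it to $k$ neurons, with less error than random sampling would give. Finally we send the data to the coordinate axes. In the first two steps, $\En$ and $h_\omega$ refer to $\R^m$.

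\subsection{An infinitely wide network with negligible energy}
We use two distributions whose characteristic functions agree near the origin, a classical phenomenon \citep[Chapter XV]{feller}. Pairs of similar distributions with different absolute means also underlie the lower-bounds of \citet{cailow}.

\begin{lm}\label{lm:wide}
There is an absolute constant $\theta>0$ with the following property. For every $m\ge2$, there is a signed measure $\omega$ on $\mathcal S_{m-1}$, of total variation at most $C\sqrt m$, such that $h_\omega(e_p)=\theta$ for all $p\le m$ and $\En(h_\omega)\le Cm^2e^{-\sqrt m/2}$.
\end{lm}
\begin{proof}
Let $\pi_+$ be the probability density on $\R$ proportional to $(\sin(u/4)/u)^4$. It has finite variance. Its characteristic function $\varphi_+$ is a positive multiple of the fourfold convolution of $1_{[-1/4,1/4]}$. So $\varphi_+\ge0$, and $\varphi_+$ vanishes outside $(-1,1)$. It follows that $\pi_-(u):=(1+\cos2u)\pi_+(u)$ is also a probability density with finite variance, and that its characteristic function is
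\[
\varphi_-(s)=\varphi_+(s)+\tfrac12\varphi_+(s-2)+\tfrac12\varphi_+(s+2).
\]
Thus $\varphi_-\ge\varphi_+$, with equality on $[-1,1]$ but not everywhere.

Let $Z_\pm\in\R^m$ have iid coordinates with density $\pi_\pm$, and let $\xi\sim\mathcal N(0,I_m)$ be independent of them. Put
\[
F(x):=\E|(Z_++\xi)^\top x|-\E|(Z_-+\xi)^\top x| .
\]
After normalizing the weight vectors, $F=h_\omega$ for a signed measure $\omega$ of total variation at most $\E\|Z_++\xi\|+\E\|Z_-+\xi\|\le C\sqrt m$. In particular, $F$ is $C\sqrt m$-Lipschitz.

Let $\Pi_\pm(x):=\prod_p\varphi_\pm(x_p)=\E\cos(Z_\pm^\top x)$, so that $|\Pi_\pm|\le1$ and $\|\nabla\Pi_\pm\|\le C\sqrt m$. From $|u|=\frac2\pi\int_0^\infty(1-\cos su)s^{-2}ds$ we get
\[
F(x)=\frac2\pi\int_0^\infty\big(\Pi_-(sx)-\Pi_+(sx)\big)\,e^{-s^2\|x\|^2/2}\,\frac{ds}{s^2}.
\]
At $x=e_p$ this is a positive number $\theta$ that depends on neither $p$ nor $m$.

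On the open set $\{\|x\|_\infty<m^{-1/4}\}$, the integrand vanishes for $s\le m^{1/4}$. At a unit vector in this set, differentiation under the integral gives
\[
\|\nabla F(x)\|\le C\int_{m^{1/4}}^\infty(s\sqrt m+s^2)e^{-s^2/2}\frac{ds}{s^2}\le C\sqrt m\,e^{-\sqrt m/2}.
\]
By the cap bound, the rest of the sphere has measure at most $2me^{-\sqrt m/2}$. There we use the Lipschitz bound on $F$.
\end{proof}

\subsection{Reduction to $k$ neurons}
The next lemma adapts the analysis of the orthogonal greedy algorithm by \citet{siegelxu} and \citet{lisiegel}.

\begin{lm}\label{lm:greedy}
Let $\Phi$ be a continuous map from $\mathcal S_{m-1}$ to the unit ball of a Hilbert space. Suppose that its range lies within distance $\delta\in(0,1]$ of a subspace of dimension $D\le k$. For every signed measure $\omega$ of total variation at most $1$, there is a signed measure $\omega'$ with at most $k$ atoms such that
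\[
\Big\|\int\Phi\,d(\omega-\omega')\Big\|^2\le\frac{2\delta^{2-2D/k}}k .
\]
\end{lm}
\begin{proof}
Let $r_0:=\int\Phi\,d\omega$. Given $r_{j-1}$, choose $w_j$ to maximize $|\langle r_{j-1},\Phi(w)\rangle|$. Let $r_j$ be the component of $r_0$ orthogonal to $\Phi(w_1),\dots,\Phi(w_j)$. It suffices to bound $\|r_k\|^2$, and we may assume $r_k\ne0$.

The maximum at step $j$ is at least $\langle r_{j-1},r_0\rangle=\|r_{j-1}\|^2>0$. So the distance $\ell_j$ from $\Phi(w_j)$ to the span of its predecessors is positive, and
\[
\|r_j\|^2=\|r_{j-1}\|^2-\frac{\langle r_{j-1},\Phi(w_j)\rangle^2}{\ell_j^2}\le\|r_{j-1}\|^2\Big(1-\frac{\|r_{j-1}\|^2}{\ell_j^2}\Big).
\]
Hence $\|r_j\|^{-2}\ge\|r_{j-1}\|^{-2}+\ell_j^{-2}$. Let $\Gamma$ be the Gram matrix of $\Phi(w_1),\dots,\Phi(w_k)$, so that $\det\Gamma=\prod_j\ell_j^2$. Summing over $j$ and using the AM--GM inequality gives $\|r_k\|^2\le(\det\Gamma)^{1/k}/k$.

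The $D$ largest eigenvalues of $\Gamma$ sum to at most $k$. The others sum to at most $k\delta^2$, by the Eckart--Young theorem. Multiply the $D$ largest by $\delta^2$ and apply AM--GM again. This gives $\delta^{2D}\det\Gamma\le(2\delta^2)^k$, which proves the claim.
\end{proof}

\begin{lm}\label{lm:gadget}
Let $k\ge C$ and $m:=\lceil36\log^2k\rceil$. There is a network $h(x)=\sum_{j\le k}v_j|w_j^\top x|$ on $\R^m$ with $h(e_p)\ge1$ for all $p\le m$ and
\[
\En(h)\le C\,\frac mk\sqrt{\frac{\log\log k}{\log k}} .
\]
\end{lm}
\begin{proof}
Consider the continuous unit-norm feature map
\[
\Phi(w):=2^{-1/2}\Big((\sqrt{\alpha_r}\,w^{\otimes r})_{r\ge2},\ (|w^\top e_p|)_{p\le m}\Big).
\]
Let $\ell:=\lfloor\log k/(2\log m)\rfloor-1\asymp\log k/\log\log k$. The tensor blocks with $r\le\ell$, together with the last block, span a subspace of dimension $D\le m^{\ell+1}\le\sqrt k$. Every $\Phi(w)$ is at squared distance $\delta^2:=\frac12\sum_{r>\ell}\alpha_r\asymp\ell^{-1/2}$ from this subspace. For large $k$ we have $\delta^{-2D/k}\le2$.

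Apply Lemma \ref{lm:greedy}, after rescaling, to the measure $\omega$ of Lemma \ref{lm:wide}. By \eqref{eq:energy}, we obtain $\omega'$ with at most $k$ atoms such that
\[
\En(h_{\omega'}-h_\omega)+\sum_{p\le m}(h_{\omega'}(e_p)-\theta)^2\le Cm\delta^2/k .
\]
For large $k$ this forces $h_{\omega'}(e_p)\ge\theta/2$ for all $p$. Moreover, $\En(h_\omega)\le Cm^2k^{-3}\le Cm\delta^2/k$. Take $h:=2h_{\omega'}/\theta$.
\end{proof}

\subsection{Sending the data to the coordinate axes}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $h$ and $m$ be given by Lemma \ref{lm:gadget} with $\lfloor k/4\rfloor$ neurons. By hypothesis, $d\ge n+m$. Suppose first that $y$ is nonzero and has nonnegative entries.

Assign each index $i$ in turn to a group $p(i)\le m$ whose current sum of squared labels is smallest. At the end, each group has sum of squared labels at most $V:=\|y\|^2/m+\|y\|_\infty^2$. Let $Y\in\R^{m\times n}$ have $i$th column $y_ie_{p(i)}/h(e_{p(i)})$. Then $YY^\top$ is diagonal and $YY^\top\preceq VI_m$. With $\lambda:=V/\lambda_{\min}(XX^\top)$, the matrix $B_0:=Y(XX^\top)^{-1}X$ satisfies
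\[
B_0X^\top=Y,\qquad B_0B_0^\top\preceq\lambda I_m .
\]
Choose $O\in\R^{m\times d}$ with orthonormal rows in $\ker X$, and put $B:=B_0+(\lambda I_m-B_0B_0^\top)^{1/2}O$. Then $BX^\top=Y$ and $BB^\top=\lambda I_m$.

Let $f(x):=h(Bx)$. By homogeneity, $f(x_i)=y_i$ for all $i$. For $x\sim\tau_d$, the direction of $Bx$ has law $\tau_m$, and $\nabla h$ is homogeneous of order zero. Therefore
\[
\Sob(f)^2\le\En(f)=\lambda\En(h)\le C\,\frac{\|y\|^2+m\|y\|_\infty^2}{k\,\lambda_{\min}(XX^\top)}\sqrt{\frac{\log\log k}{\log k}} .
\]
For general $y$, fit its positive and negative parts separately and subtract. By \eqref{eq:abs}, the result has at most $4\lfloor k/4\rfloor$ neurons with activation $\sigma$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper2} (upper-bound for $n\gtrsim d$)}\label{app:upper2}
As in the harmonic network of \citet{belm}, each neuron correlates with all the labels through a high-degree part of the activation. We draw the neurons from a Riesz product, chosen so that the mean network has negligible energy, and finish with Maurey's sampling argument \citep[see][]{barron}. Condition on $y$. By \eqref{eq:abs}, it suffices to treat $\sigma=|\cdot|$ and $1\le k\le d^A$.

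\paragraph{Step 1: a test function with no low-degree part.} Let $\ell:=2\lceil A\rceil+6$ and $S:=\sqrt d\,x^\top e_1$ with $x\sim\tau_d$. For $d\ge3$, the density of $S$ on $[-1,1]$ is bounded below by an absolute constant. So, in $L^1$ of the law of $S$, the distance $\theta$ from $|\cdot|$ to the polynomials of degree less than $\ell$ is at least some $c_A>0$. By duality there is a measurable $\psi:\R\to[-1,1]$ with
\[
\E[\psi(S)S^r]=0\quad(0\le r<\ell),\qquad\E[\psi(S)|S|]=\theta .
\]
Expansion in spherical harmonics gives, for $u=w^\top w'$,
\[
q(u):=\E_x\big[\psi(\sqrt dw^\top x)\psi(\sqrt dw'^\top x)\big]=\sum_{r\ge\ell}b_rQ_r(u),\qquad b_r\ge0,\quad\sum_rb_r\le1 .
\]
Here $Q_r$ is the Gegenbauer polynomial for $\sph$, normalized by $Q_r(1)=1$. Laplace's formula \citep[Chapter 2]{ah} states that $Q_r(u)=\E(u+\mathrm i\sqrt{1-u^2}\,\chi)^r$, where $\chi$ is a coordinate of a uniform point of $\mathcal S_{d-2}$. The base of this power has squared modulus at most $\min(1,u^2+\chi^2)$. Hence
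\[
|q(u)|\le u^2+\frac1{d-1}\qquad\text{and}\qquad|q(u)|\le\E_\chi(u^2+\chi^2)^{\ell/2}.
\]
Let $\beta:=1/(3\sqrt A)$, and now take $u=w^\top w'$ with $w,w'$ independent and uniform. The even moments of $\sqrt d\,u$ and of $\sqrt{d-1}\,\chi$ are at most those of a standard Gaussian. So $\E q(u)^2\le C_Ad^{-\ell}$, and $\E e^{2\beta^2d|q(u)|}\le C$ because $2\beta^2\le2/9$. Using $e^s-1\le se^s$ and Cauchy--Schwarz,
\begin{equation}\label{eq:delta}
\delta:=\E\big[e^{\beta^2d|q(u)|}-1\big]\le C_Ad^{1-\ell/2}\le C_Ad^{-A-2}.
\end{equation}

\paragraph{Step 2: the mean network.} Put $\eta:=\beta\sqrt{d/n}\le1/3$ and $\psi_i(w):=\psi(\sqrt dw^\top x_i)$. For $I\subseteq[n]$, define
\[
R_I(w):=\prod_{i\in I}(1+\eta y_i\psi_i(w))\ge0,\qquad R:=R_{[n]} .
\]
By independence of the inputs, $\E R_I(w)=1$ and
\[
\big|\E(R_I(w)-1)(R_I(w')-1)\big|=\Big|\prod_{i\in I}\big(1+\eta^2y_i^2q(w^\top w')\big)-1\Big|\le e^{\beta^2d|q(w^\top w')|}-1 .
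\]
Therefore, if $\Phi$ takes values in the unit ball of a Hilbert space and is independent of $(x_i)_{i\in I}$, then
\begin{equation}\label{eq:second}
\E\Big\|\int\Phi\,(R_I-1)\,d\tau_d\Big\|^2\le\delta .
\end{equation}
Let $F(x):=\int|w^\top x|(R(w)-1)\,d\tau_d(w)$ and $K:=\sqrt n/(\beta\theta)$. We apply \eqref{eq:second} three times.
\begin{itemize}
\item[--] With $\Phi(w)=\nabla_x|w^\top x|\in L^2(\tau_d;\R^d)$, it gives $\E\,\En(F)\le\delta$.
\item[--] With $\Phi=1$, it gives $\E(\int R\,d\tau_d-1)^2\le\delta$.
\item[--] Write $R-1=\eta y_i\psi_i+(1+\eta y_i\psi_i)(R_{[n]\setminus\{i\}}-1)$. The first term contributes exactly $\eta y_i\theta/\sqrt d=y_i/K$ to $F(x_i)$. With $\Phi(w)=|w^\top x_i|(1+\eta y_i\psi_i(w))/2$, we get $\E(F(x_i)-y_i/K)^2\le4\delta$.
\end{itemize}
By Markov's inequality, \eqref{eq:delta}, and the operator norm bound of Appendix \ref{app:noise} with $t=d$, the following hold with probability at least $1-C/d$:
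\[
\En(F)\le d\delta,\qquad\err(KF)\le4K^2d\delta,\qquad Z:=\int|R-1|\,d\tau_d\le3,\qquad\|X\|_{op}^2\le C_A\frac nd .
\]

\paragraph{Step 3: sampling.} Fix such an $X$. If $Z=0$, take $f=KF=0$. Otherwise draw $w_1,\dots,w_k$ iid with density $|R-1|/Z$ with respect to $\tau_d$, and let
\[
f(x):=\frac{KZ}k\sum_{j=1}^k\sign(R(w_j)-1)\,|w_j^\top x| .
\]
This is an average of $k$ iid functions with mean $KF$. We have $K^2\le C_An$, and $d\delta\le C_A/(kd)$ by \eqref{eq:delta}. The bias--variance decomposition therefore gives
\[
\E\,\En(f)\le K^2\Big(d\delta+\frac9k\Big)\le C_A\frac nk,\qquad
\E\,\err(f)\le K^2\Big(4d\delta+\frac{9\|X\|_{op}^2}{kn}\Big)\le C_A\frac n{kd}.
\]
By Markov's inequality, some draw satisfies both bounds with $C_A$ replaced by $3C_A$. \qed

\section{Proof of Proposition \ref{prop:fail}}\label{app:fail}
With probability at least $1-n^2e^{-\sqrt d/2}$, we have $|x_i^\top x_l|\le d^{-1/4}$ for all $i\ne l$. We work on this event, with $d$ large.

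(a) The network $f(x)=\sum_iy_i\max(2x_i^\top x-1,0)$ interpolates the data. The gradient of each term has norm at most $2$ and is supported on a cap of measure at most $e^{-d/8}$. The triangle inequality gives $\Sob(f)\le2ne^{-d/16}$.

(b) Fix $p\ge4A+8$ with $\sigma^{(p)}(0)\ne0$, and let $F(x):=\sum_iy_i(x_i^\top x)^p$. Then $|F(x_i)-y_i|\le nd^{-p/4}\le d^{-2}$ and $\Sob(F)\le C_pnd^{-(p-1)/2}\le d^{-2}$. As $s\to0$,
\[
s^{-p}\sum_{r=0}^p(-1)^{p-r}\binom pr\sigma(rsu)=u^p\int_{[0,1]^p}\sigma^{(p)}\big(su(t_1+\dots+t_p)\big)\,dt\ \longrightarrow\ \sigma^{(p)}(0)\,u^p
\]
in $C^1([-1,1])$. So $F$ is a limit in $C^1(\sph)$ of networks in $\mathcal F_{d,(p+1)n}(\sigma)$. Any sufficiently close one has the stated properties. \qed

\end{document}
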